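# Exact DC-Gain Limit of Leader-Based Secondary Voltage Controllers for Line-Independent Stability of DC Microgrid Clusters

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

Han et al. proposed a hierarchical plug-and-play controller for DC microgrid (MG) clusters, and analyzed its leader-based secondary layer with the primary loops replaced by unit gains. This paper determines how much secondary voltage feedback the complete linear model tolerates if stability must hold for all power lines.

The MGs are drawn from a compact set satisfying the primary design inequalities. They exchange measurements over undirected, unit-weight graphs of degree at most $d$, with $d\ge2$. The PI voltage interface is replaced by any proper rational filter common to all MGs. Let $\rho>1$ be the ratio between the largest and smallest low-frequency output inductance of the grid-forming converters. An explicit number $K^*(\rho,d)$ has the following properties.

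- For every DC gain $0<K_0<K^*$, a slow stable filter with that gain, together with a low-gain PI current interface, stabilizes all clusters, whatever their size, topology and line resistances.
- Every filter with DC gain above $K^*$, or with a pole at the origin, destabilizes some cluster with small line resistances.
- One has $K^*\sim16/(d\ln^2\rho)$ as $\rho\to1$ and $K^*\sim d^{-1}\sqrt{2/(e\ln\rho)}$ as $\rho\to\infty$.

Consequently, under any line-independent filter with positive DC gain, the steady-state influence of the leader decays exponentially with communication distance.

## 1 Introduction

A DC microgrid (MG) cluster is formed by connecting MGs through power lines. Since MGs join and leave, their controllers should be designed from local data. Line-independent plug-and-play primary controllers achieve this for grid-forming converters [3], [4]. Han et al. [1] extended them to MGs containing both a grid-forming and a grid-feeding converter, and described stabilizing gains by explicit inequalities. The journal version [2] also treats ZIP loads.

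In [1], a secondary layer makes all voltages and per-unit currents follow a leader. Each MG compares its measurements with those of its communication neighbors and passes the errors through PI interfaces. With the primary loops approximated by unit gains, this layer is stable for all positive PI gains. For a fixed cluster, low-gain theory [5] justifies the approximation. It is natural to ask how far the result can be strengthened to a line-independent statement about the complete model.

The closest negative result is in [6, Appendix C]. It concerns current sharing, and shows by an example that a product of two Laplacians and a positive diagonal matrix can have negative eigenvalues. The scheme of [7] needs no approximation of the primary loops, but it has no leader and exchanges controller states. Sufficient conditions beyond passivity are given in [8] for decentralized controllers. Leaky integrators are known to trade accuracy for robustness [9], and leakage is used in recent sufficient conditions for DC MGs [10]. High-order consensus can lose stability as a network grows [11]. None of these works gives a necessary bound on the DC gain of a leader-based voltage layer.

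The contributions, under Assumptions 1 and 2 below, are as follows.

1. A critical gain $K^*$ is given explicitly. It depends on the admissible MGs only through one mismatch ratio $\rho>1$.
2. Every DC gain in $(0,K^*)$ is attained by a line-independent voltage interface, while the current layer keeps its integral action (Theorem 1). The proof uses an $\ell^p$ estimate, in which $p=2$ is not optimal.
3. No interface common to all MGs, of any order or bandwidth, is line-independent with a DC gain above $K^*$ (Theorem 2). In particular, the PI voltage interface of [1] is not.
4. The leader therefore has an exponentially decaying influence, with an explicit rate that is optimal for $d=2$ (Corollary 1).

Section 2 introduces the model and Section 3 the critical gain. Stabilizing interfaces are designed in Section 4, and unstable clusters are constructed in Section 5. Section 6 discusses the consequences for voltage regulation.

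**Notation.** The imaginary unit is $j$, and $\mathbf 1$ is the vector of ones. The $\ell^p$ norm on $\mathbb C^N$ and its induced norm are written $\|\cdot\|_p$. For $p\ge2$, let
$$[y,x]_p=\sum_i y_i\,\bar x_i|x_i|^{p-2},$$
so that $|[y,x]_p|\le\|y\|_p\|x\|_p^{p-1}$. Throughout, $p>0$ and $\nu$ are related by $\nu=1-2/p$. Hurwitz's theorem is used in the following form: if holomorphic functions converge locally uniformly on a domain to a function that is not identically zero, then each zero of the limit is a limit of their zeros.

## 2 DC MG Clusters with Hierarchical Control

### 2.1 Electrical model and primary controllers

With the primary controllers of [1], MG $i\in\{1,\dots,N\}$ is described by
$$
\begin{aligned}
C_i\dot V_i&=I_i^C+I_i^V-(\mathcal LV)_i-V_i/R_{Li}-I_{Li},\\
L_i^X\dot I_i^X&=-a_i^XV_i-b_i^XI_i^X+c_i^Xv_i^X,\qquad X\in\{C,V\},\\
\dot v_i^C&=J_i\,(I^{Pri}_{ref,i}+\Delta I_i)-I_i^C,\\
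\dot v_i^V&=V^{Pri}_{ref,i}+\Delta V_i-V_i .
\end{aligned}\tag{1}
$$
The superscripts $C$ and $V$ refer to the grid-feeding and grid-forming converter. The matrix $\mathcal L$ is the Laplacian of the electrical graph, with weights $1/R_{ik}$. The load is given by $R_{Li}\in(0,\infty]$ and a constant current $I_{Li}$, and $J_i$ is the current capacity. In terms of the gains and filter resistances of [1],
$$a_i^X=1-k_{1,i}^X,\qquad b_i^X=R_{ti}^X-k_{2,i}^X,\qquad c_i^X=k_{3,i}^X .$$
The design inequalities of [1] then read
$$a_i^X,\ b_i^X,\ c_i^X>0,\qquad c_i^VL_i^V<a_i^Vb_i^V.\tag{2}$$

Set $m_i=c_i^V/b_i^V$ and $M=\operatorname{diag}(m_i)$. At low frequency, the grid-forming converter behaves as a voltage source behind the inductance $1/m_i$.

**Assumption 1.** The parameters $(C_i,J_i,L_i^X,a_i^X,b_i^X,c_i^X)$ of each MG lie in a fixed compact set $\mathcal P$, on which all entries are positive and (2) holds. The extreme values $m_-$ and $m_+$ of $c^V/b^V$ on $\mathcal P$ satisfy $\rho:=m_+/m_->1$.

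### 2.2 Leader-based secondary controllers

**Assumption 2.** The communication graph is connected and undirected, with unit weights and degrees at most $d$, where $d\ge2$. At least one MG is *pinned*, that is, it receives the leader's values. The connection to the leader is not counted in the degree.

Let $L_c$ be the communication Laplacian. Let $G=\operatorname{diag}(g_i)$, with $g_i=1$ for pinned MGs and $g_i=0$ otherwise. Then $H=L_c+G$ is positive definite and $\|H\|_p\le2d+1$ for $p\ge1$. With $J=\operatorname{diag}(J_i)$, the secondary layer is
$$
\Delta V=-\kappa(s)H(V-V^{Sec}_{ref}\mathbf 1),\qquad
\Delta I=-\kappa_C(s)H(J^{-1}I^C-I^{Sec}_{ref}\mathbf 1).\tag{3}
$$
The current interface is $\kappa_C(s)=K_{pC}+K_{iC}/s$, with $K_{pC},K_{iC}\ge0$. The voltage interface $\kappa$ is any proper real rational function. As in [1], where $\kappa$ is also PI, the interfaces are common to all MGs. Each MG runs minimal realizations of them.

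**Definition 1.** A *cluster* is any system (1) satisfying Assumptions 1 and 2, with a connected electrical graph and arbitrary $R_{ik}>0$. The pair $(\kappa,\kappa_C)$ is *line-independent* if (1), (3) is asymptotically stable for every cluster.

### 2.3 Closed-loop model in the frequency domain

Define
$$
Y_i^V(s)=\frac{m_i}{s}+\frac{a_i^V-m_iL_i^V}{L_i^Vs+b_i^V},\qquad
W(s)=\operatorname{diag}\Big(\frac{c_i^V}{s(L_i^Vs+b_i^V)}\Big),
$$
$$
Q(s)=\operatorname{diag}\Big(1+\frac{b_i^Cs+L_i^Cs^2}{c_i^C}\Big),\qquad
Y^C(s)=sJ\,(Q+\kappa_CH)^{-1}J^{-1}\operatorname{diag}\Big(\frac{a_i^C}{c_i^C}\Big),
$$
and
$$
E(s)=\mathcal L+\operatorname{diag}\big(C_is+R_{Li}^{-1}+Y_i^V(s)\big)+\kappa(s)W(s)H+Y^C(s).\tag{4}
$$

**Lemma 1.** Let $s\ne0$ and $\operatorname{Re}s\ge0$. Suppose that $s$ is not a pole of $\kappa$ and that $Q(s)+\kappa_C(s)H$ is invertible. Then $s$ is a closed-loop eigenvalue if and only if $\det E(s)=0$.

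*Proof.* Set the constant inputs to zero and look for a solution proportional to $e^{st}$. Equation (3) and the last three lines of (1) determine all other states uniquely from $V$. In particular,
$$I^V=-\big(\operatorname{diag}(Y_i^V)+\kappa WH\big)V,\qquad I^C=-Y^CV.$$
The first line of (1) becomes $E(s)V=0$. ∎

## 3 The Critical DC Gain

### 3.1 Definition and estimates

Let $\delta=\frac12\ln\rho$. For $|\nu|<1$, define
$$
\Lambda_\nu=\sup_{\tau\in\mathbb R}\ \frac1{\cosh\tau}\sqrt{1+\frac{\sinh^2\big(\nu\tau+(1-\nu)\delta\big)}{1-\nu^2}} .
$$
The critical gain is
$$
\boxed{\,K^*=\frac1{d\,(\Lambda-1)},\qquad \Lambda=\inf_{0\le\nu<1}\Lambda_\nu .\,}\tag{5}
$$

**Proposition 1.** One has
$$1+\delta\tanh(\delta/2)\ \le\ \Lambda^2\ \le\ \cosh\delta,\tag{6}$$
and $\Lambda^2/\delta\to e$ as $\delta\to\infty$. Hence $0<K^*<\infty$, and
$$K^*\sim\frac{16}{d\ln^2\rho}\quad(\rho\to1),\qquad K^*\sim\frac1d\sqrt{\frac2{e\ln\rho}}\quad(\rho\to\infty).$$

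The proof is in Appendix A.

### 3.2 Contributions of lines and communication links

The first lemma is the classical sector estimate for symmetric Markov generators [12]. Its short proof is recalled.

**Lemma 2.** Let $p\ge2$, and let $A$ be a symmetric Laplacian with nonnegative weights plus a nonnegative diagonal matrix. Then $[Ax,x]_p$ lies in the closed sector $|\arg|\le\arcsin\nu$.

*Proof.* Let $f(z)=|z|^{p-2}z$. The quantity $[Ax,x]_p$ is a nonnegative combination of terms $|x_i|^p$ and terms $h\,\overline{(f(y+h)-f(y))}$. Each term of the second kind is the average, over $z$ in the segment $[y,y+h]$, of
$$\tfrac p2|z|^{p-2}\big(|h|^2+\nu h^2\bar z/z\big).$$
These values lie in the sector, which is a closed convex cone. ∎

The second lemma explains formula (5). It is used for both stability and instability.

**Lemma 3.** Let $p,r,m',m''>0$ and $\lambda,\gamma\in\mathbb R$. Put $\delta'=\frac12\ln(m''/m')$ and $\tau=\delta'+\frac p2\ln r$. Then
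$$
\begin{aligned}
&\min_{|z|=r}\operatorname{Re}\Big(e^{-j\gamma}\big[m'(\lambda-z)+m''r^p(\lambda-1/z)\big]\Big)\\
&\quad=2\sqrt{m'm''r^p}\,\Big[\lambda\cos\gamma\cosh\tau-\sqrt{\cos^2\gamma+\sinh^2(\nu\tau+(1-\nu)\delta')}\Big].
\end{aligned}\tag{7}
$$

*Proof.* For $z=re^{j\phi}$, the real part equals
$$\lambda\cos\gamma\,(m'+m''r^p)-\operatorname{Re}\Big(e^{j\phi}\big(m're^{-j\gamma}+m''r^{p-1}e^{j\gamma}\big)\Big).$$
Minimizing over $\phi$ replaces the last real part by a modulus. With $S=2\sqrt{m'm''r^p}$, one has $m'+m''r^p=S\cosh\tau$. The squared modulus is
$$(m''r^{p-1}-m'r)^2+S^2\cos^2\gamma=S^2\Big(\sinh^2\big(\delta'+\tfrac{p-2}2\ln r\big)+\cos^2\gamma\Big).$$
Finally, $\delta'+\frac{p-2}2\ln r=\nu\tau+(1-\nu)\delta'$. ∎

## 4 Design of Stabilizing Secondary Controllers

### 4.1 Structure of the voltage interface

The interface is chosen to roll off while staying close to the real axis. For an integer $n\ge1$ and $T>1$, let
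$$\kappa(s)=\frac{K_0}n\sum_{l=1}^n\frac1{1+T^ls}.\tag{8}$$
This filter is stable and has DC gain $K_0>0$.

**Lemma 4.** For $\operatorname{Re}s\ge0$ and $s\ne0$,
$$\operatorname{dist}\big(\kappa(s),[0,K_0]\big)\le K_0\big(n^{-1}+T^{-1/2}\big),\qquad|\kappa(s)|\le\frac{K_0}{T|s|}.$$

*Proof.* If $\operatorname{Re}y\ge0$, then $|1/(1+y)|\le\min(1,1/|y|)$ and $|1/(1+y)-1|\le|y|$. This gives the second bound. At most one $l$ satisfies $T^{-1/2}<T^l|s|<T^{1/2}$, and its term has modulus at most 1. Every other term is within $T^{-1/2}$ of 0 or of 1, which gives the first bound. ∎

### 4.2 Conditions for stability of the closed-loop cluster

Let $\mathcal L_R=\mathcal L+\operatorname{diag}(R_{Li}^{-1})$. The next estimate controls the low-frequency part of $sE(s)$, uniformly over all lines and loads.

**Proposition 2.** Let $0<K_0<K^*$. There are $p\ge2$ and $\eta_0>0$, depending only on $\mathcal P,d,K_0$, such that
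$$\big\|\big(M(I+KH)+s\mathcal L_R\big)x\big\|_p\ge\eta_0\|x\|_p$$
for every cluster, all $K\in[0,K_0]$, all $\operatorname{Re}s\ge0$ and all $x\in\mathbb C^N$.

*Proof.* Choose $\nu\in[0,1)$ with $dK_0(\Lambda_\nu-1)<1$, and let $\gamma_0=\arcsin\nu$. Write $s=|s|e^{j\theta}$ with $|\theta|\le\pi/2$, and set $\gamma=2\theta\gamma_0/\pi$. Then $|\gamma|\le\gamma_0$ and $|\theta-\gamma|\le\pi/2-\gamma_0$. By Lemma 2,
$$\operatorname{Re}\big(e^{-j\gamma}[s\mathcal L_Rx,x]_p\big)\ge0.\tag{9}$$

Next, every communication link $\{i,k\}$ satisfies
$$
\operatorname{Re}\Big(e^{-j\gamma}\big[m_i(\Lambda_\nu x_i-x_k)\bar x_i|x_i|^{p-2}+m_k(\Lambda_\nu x_k-x_i)\bar x_k|x_k|^{p-2}\big]\Big)\ge0.\tag{10}
$$
This is immediate if $x_ix_k=0$. Otherwise, divide by $|x_i|^p$ and apply Lemma 3 with $z=x_k/x_i$ and $\lambda=\Lambda_\nu$. The right side of (7) is nonnegative by the definition of $\Lambda_\nu$, because
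$$\cos^2\gamma\ge1-\nu^2,\qquad|\nu\tau+(1-\nu)\delta'|\le\nu|\tau|+(1-\nu)\delta .$$

Sum (10) over all links. The degrees are at most $d$, and the pinning terms are nonnegative. Therefore
$$\operatorname{Re}\big(e^{-j\gamma}[MHx,x]_p\big)\ge-d(\Lambda_\nu-1)\cos\gamma\sum_im_i|x_i|^p .$$
Together with (9), this gives
$$\operatorname{Re}\Big(e^{-j\gamma}\big[(M(I+KH)+s\mathcal L_R)x,x\big]_p\Big)\ge\eta_0\|x\|_p^p,$$
where $\eta_0=m_-\big(1-dK_0(\Lambda_\nu-1)\big)\cos\gamma_0>0$. Hölder's inequality concludes the proof. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<K_0<K^*$. Take $\kappa$ as in (8), with $n$ and $T$ sufficiently large. Take $K_{pC}\ge0$ and $K_{iC}>0$ sufficiently small. Then $(\kappa,\kappa_C)$ is line-independent. The required bounds depend only on $\mathcal P$, $d$ and $K_0$.

*Proof.* All implied constants below depend only on $\mathcal P,d,K_0$. Let $p,\gamma_0,\eta_0$ be as in Proposition 2 and its proof, and let $\operatorname{Re}s\ge0$.

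*Low frequencies.* Since $\operatorname{Re}\kappa_C(s)\ge0$, Lemma 2 places $\kappa_C[Hx,x]_p$ in the sector $|\arg|\le\pi/2+\gamma_0$. This sector has distance $\cos\gamma_0$ from $-1$, so
$$\|(I+\kappa_CH)^{-1}\|_p\le1/\cos\gamma_0 .$$
Also $\|Q-I\|_p=O(|s|)$ for small $|s|$. Hence $Q+\kappa_CH$ is invertible there and $\|Y^C\|_p=O(|s|)$, uniformly in the PI gains.

Moreover, $sY_i^V=m_i+O(|s|)$ and $sW=M+O(|s|)$. For $K\in[0,K_0]$, it follows that
$$\big\|sE(s)-M(I+KH)-s\mathcal L_R\big\|_p=O\big(|s|+|\kappa(s)-K|\big).$$
By Proposition 2, there are $\omega_0,\varepsilon_0>0$ such that $Q+\kappa_CH$ and $E(s)$ are invertible whenever
$$0<|s|\le\omega_0,\qquad\operatorname{dist}(\kappa(s),[0,K_0])\le\varepsilon_0.\tag{11}$$

*High frequencies.* Let $|s|\ge\omega_0$. By (2), $a_i^V-m_iL_i^V>0$. Thus, for some $\eta_1>0$,
$$\operatorname{Re}Y_i^V(s)\ge\frac{(a_i^V-m_iL_i^V)\,b_i^V}{|L_i^Vs+b_i^V|^2}\ge\frac{\eta_1}{|s|^2}.$$
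Also $\|W\|_2=O(|s|^{-2})$.

Write $Q_{ii}=sZ_i/c_i^C$, where $Z_i=L_i^Cs+b_i^C+c_i^C/s$. Then $\operatorname{Re}Z_i\ge b_i^C$ and $|Z_i|\ge L_i^C|s|-c_i^C/\omega_0$, so $\|Q^{-1}\|_2=O(|s|^{-2})$. For small $|\kappa_C(s)|$, a Neumann series shows that $Q+\kappa_CH$ is invertible and
$$\|Y^C-\operatorname{diag}(a_i^C/Z_i)\|_2=O\big(|\kappa_C|\,|s|^{-3}\big).$$
The terms $a_i^C/Z_i$ and $C_is$ have nonnegative real parts, and $\mathcal L_R$ is positive semidefinite. Therefore
$$\operatorname{Re}\big(x^*E(s)x\big)\ge\big(\eta_1-O(|\kappa|+|\kappa_C|)\big)\,|s|^{-2}\|x\|_2^2 .$$
So there is $\varepsilon_1>0$ such that both matrices are invertible whenever
$$|s|\ge\omega_0,\qquad|\kappa(s)|\le\varepsilon_1,\qquad|\kappa_C(s)|\le\varepsilon_1.\tag{12}$$

*Choice of coefficients.* Require
$$K_0(n^{-1}+T^{-1/2})\le\varepsilon_0,\qquad\frac{K_0}{T\omega_0}\le\varepsilon_1,\qquad K_{pC}+\frac{K_{iC}}{\omega_0}\le\varepsilon_1 .$$
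By Lemma 4, each nonzero $s$ with $\operatorname{Re}s\ge0$ satisfies (11) or (12). By Lemma 1, it is not an eigenvalue.

*The point $s=0$.* An equilibrium with zero inputs satisfies $(I+K_0H)V=0$ and $HJ^{-1}I^C=0$. Thus $V=I^C=0$, and the states of the stable filters (8) vanish. Then (1) gives $I^V=v^V=v^C=\Delta I=0$, so the PI states vanish too. ∎

**Remark 1.** The admittance $E(s)-\mathcal L$ seen by the lines has residue $M(I+K_0H)$ at the origin. If two communicating MGs have different $m_i$, this residue is not symmetric, so the admittance is not passive. The choice of $p$ also matters. With $p=2$, the proof reaches only $1/(d(\cosh\delta-1))$. This is asymptotically $K^*/2$ as $\rho\to1$. As $\rho\to\infty$ it decays like $\rho^{-1/2}$, whereas $K^*$ decays like $(\ln\rho)^{-1/2}$.

## 5 Construction of Unstable Clusters

The aim is to show that, when the estimate above fails for every $p$, an unstable finite cluster exists. The dynamics are first reduced to a matrix pencil. A weighted network with a singular pencil is then built, and finally realized with actual MGs and unit-weight links.

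### 5.1 Reduction to a matrix pencil

**Lemma 5.** Fix a cluster and interfaces, and suppose that one of the following holds.

(a) $\kappa(0)=K_0>0$, and $M(I+K_0H)+\sigma\mathcal L$ is singular for some $\sigma$ with $\operatorname{Re}\sigma>0$.

(b) $\kappa$ has a pole at 0, and $MH+\sigma\mathcal L$ is singular for some $\sigma\notin\mathbb R$.

If all line resistances are multiplied by a sufficiently small common factor, the closed loop has an eigenvalue with positive real part.

*Proof.* Let $q\ge0$ be the order of the pole of $\kappa$ at 0, and let $k=\lim_{s\to0}s^q\kappa(s)$, a nonzero real number. The matrix $Q+\kappa_CH$ is invertible for small $s\ne0$, with bounded inverse, because $Q(0)=I$ and $H>0$.

Replace $\mathcal L$ by $\varepsilon^{-q-1}\mathcal L$ and put $s=\varepsilon\zeta$. As $\varepsilon\downarrow0$, locally uniformly in $\zeta\ne0$,
$$
s^{q+1}E(s)\to\begin{cases}M(I+K_0H)+\zeta\mathcal L&\text{in case (a)},\\ kMH+\zeta^{q+1}\mathcal L&\text{in case (b)}.\end{cases}
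$$
The limiting determinant is a polynomial that is nonzero at $\zeta=0$. In case (a), it vanishes at $\sigma$. In case (b), it vanishes at all roots of $\zeta^{q+1}=k\sigma$. One of these has positive real part: for $q=1$ because $k\sigma\notin\mathbb R$, and for $q\ge2$ because the roots are equally spaced on a circle. Hurwitz's theorem and Lemma 1 give the claim. ∎

### 5.2 A weighted network with a singular pencil

Fix $\lambda$ with $1<\lambda<\Lambda$. For each complex $z$ with $|z|>1$, consider the following *element types*, each described by two numbers $\alpha,\beta$:
$$
\begin{array}{lll}
\text{link:}&\alpha=m'(\lambda-z),&\beta=m''(\lambda-1/z),\\
\text{line:}&\alpha=\sigma(1-z),&\beta=\sigma(1-1/z).
\end{array}\tag{13}
$$
For links, $(m',m'')$ is either $(m_-,m_+)$ or $(m_+,m_-)$. An element placed between voltage phasors $\xi$ and $\xi'=z\xi$ contributes $\alpha\xi$ and $\beta\xi'$ to the balance equations at its two ends.

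The *symbol* of a type $t$ is
$$A_t(p)=\frac{\alpha_t+|z_t|^p\beta_t}{1+|z_t|^p}.$$
It extends continuously to $p\in[-\infty,\infty]$, with $A_t(-\infty)=\alpha_t$ and $A_t(\infty)=\beta_t$.

**Lemma 6.** Let $\sigma=j$. For every $p\in[-\infty,\infty]$ and every real $\gamma$, some type $t$ satisfies $\operatorname{Re}(e^{-j\gamma}A_t(p))<0$.

*Proof.* Suppose that, for some $(p,\gamma)$, all these real parts are nonnegative.

If $p=-\infty$, the line with $z=-3je^{j\gamma}$ gives $\sin\gamma-3<0$, a contradiction.

If $p=\infty$, the lines give $\operatorname{Re}(je^{-j\gamma}(1-\zeta))\ge0$ for all $0<|\zeta|<1$. Thus $\sin\gamma=1$. A link with $z=-2j$ then gives $-m''/2<0$, again a contradiction.

Let $p$ be finite. The inequalities $\operatorname{Re}\big(e^{-j\gamma}(\alpha+|z|^p\beta)\big)\ge0$ extend to $0<|z|<1$ by exchanging the two ends, and to $|z|=1$ by continuity. The line with $z=-1$ gives $\sin\gamma\ge0$. For $z=e^h$ with small complex $h$,
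$$(1-z)+|z|^p(1-1/z)=\tfrac p2|h|^2+\big(\tfrac p2-1\big)h^2+O(|h|^3).$$
Letting $h\to0$ in every direction gives $p\sin\gamma\ge|p-2|$. Hence $p>0$ and $\sin\gamma\ge|\nu|$.

Lemma 3, applied to links with $(m',m'')=(m_-,m_+)$, now yields
$$\lambda\cos\gamma\cosh\tau\ge\sqrt{\cos^2\gamma+\sinh^2(\nu\tau+(1-\nu)\delta)}\qquad\text{for all }\tau\in\mathbb R .$$
Taking $\tau=\delta$ shows that $\cos\gamma>0$. Thus $|\nu|<1$ and $\cos^2\gamma\le1-\nu^2$, so $\lambda\ge\Lambda_\nu$.

If $\nu<0$, then $\Lambda_\nu\ge\Lambda_{|\nu|}$, because
$$\big||\nu|\tau+(1-|\nu|)\delta\big|\le\nu\,(-|\tau|)+(1-\nu)\delta .$$
In every case $\lambda\ge\Lambda$, contrary to the choice of $\lambda$. ∎

Lemma 6 says that the symbols can be balanced for each $p$ separately. The next lemma combines these balances into finitely many positive weights. It is a one-variable instance of the positivity principle studied in [13].

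**Lemma 7.** Let $(\alpha_t,\beta_t,k_t)$, $t\in\mathcal T$, be a finite family, with $\alpha_t,\beta_t\in\mathbb C$ and integers $k_t\ge1$. Put $B_t(u)=\alpha_t(1-u)^{k_t}+\beta_tu^{k_t}$. Suppose that
$$\min_t\operatorname{Re}(e^{-j\gamma}B_t(u))<0\qquad\text{for all }u\in[0,1],\ \gamma\in\mathbb R .$$
Then, for every sufficiently large integer $r$, there are weights $w_{t,l}>0$, $0\le l\le r-k_t$, such that
$$\sum_t\big(\alpha_tw_{t,l}+\beta_tw_{t,l-k_t}\big)=0,\qquad0\le l\le r.\tag{14}$$
Weights with indices outside the stated range are zero.

*Proof.* Regard the $B_t(u)$ as the columns of a real matrix $B(u)$ with two rows. By hypothesis, no nonzero $c\in\mathbb R^2$ satisfies $c^TB(u)\ge0$ entrywise. Thus $B(u)$ has rank two and, by Stiemke's theorem of the alternative, its kernel contains an entrywise positive vector.

The polynomial matrix
$$\Pi(u)=\det(BB^T)\,I-B^T\operatorname{adj}(BB^T)\,B$$
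is a positive multiple of the orthogonal projector onto this kernel. Near each point of $[0,1]$, there is therefore a constant vector $v$ with $\Pi(u)v>0$. A partition of unity gives a continuous $v(u)$ with $\Pi(u)v(u)>0$ on $[0,1]$. By Weierstrass' theorem, $v$ can be taken polynomial. Then $w=\Pi v$ is a polynomial vector, positive on $[0,1]$, with $\sum_tw_tB_t=0$.

Pólya's theorem, in the case of two variables [14], states that a polynomial positive on $[0,1]$ has strictly positive coefficients in the basis $\{u^l(1-u)^{R-l}\}_{l=0}^R$ for all large $R$. Expand $w_t$ in this basis with $R=r-k_t$, and call the coefficients $w_{t,l}$. The coefficient of $u^l(1-u)^{r-l}$ in $\sum_tw_tB_t$ is the left side of (14). ∎

A *weighted network* consists of a finite set $\mathcal X$, together with lines and links between distinct points of $\mathcal X$. Each line and link has a positive weight, and each link has labels $(m',m'')$ as above. Let $\bar{\mathcal L}$ be the Laplacian of the lines. Define $\bar{\mathcal M}$ by letting a link of weight $w$ from $\xi$ to $\xi'$ contribute
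$$wm'(\lambda y_\xi-y_{\xi'})\ \text{ to }(\bar{\mathcal M}y)_\xi,\qquad wm''(\lambda y_{\xi'}-y_\xi)\ \text{ to }(\bar{\mathcal M}y)_{\xi'}.\tag{15}$$

**Proposition 3.** If $1<\lambda<\Lambda$, there is a weighted network such that:

- its lines form a connected graph on $\mathcal X$;
- every point is an end of a link;
- $\det(\bar{\mathcal M}+s\bar{\mathcal L})$ is not identically zero and has a root with positive real part.

*Proof.* The inequality in Lemma 6 is strict, so the type can be chosen with $\ln|z|\in\mathbb Q$ and $\arg z\in2\pi\mathbb Q$. For a fixed type, the inequality holds on an open subset of the compact set $[-\infty,\infty]\times[0,2\pi]$. Hence a finite family $\mathcal T$ of such types satisfies
$$\max_{p,\gamma}\ \min_{t\in\mathcal T}\operatorname{Re}(e^{-j\gamma}A_t(p))<0.\tag{16}$$

Using a common denominator $n$, write $z_t=\exp\big((k_t+2\pi jk_t')/n\big)$ with integers $k_t\ge1$ and $k_t'$. Enlarge $\mathcal T$, if necessary, so that it contains a link with $z=e^{1/n}$ and lines with $z=e^{1/n}$ and $z=e^{(1+2\pi j)/n}$. This preserves (16). So does replacing $\sigma=j$ by a sufficiently close $\sigma$ with $\operatorname{Re}\sigma>0$. Fix such a $\sigma$.

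With $u=e^{p/n}/(1+e^{p/n})$, the number $B_t(u)$ is a positive multiple of $A_t(p)$. Apply Lemma 7 with $r\ge2\max_tk_t$, and set
$$\mathcal X=\big\{e^{(l+2\pi jl')/n}:\ 0\le l\le r,\ 0\le l'<n\big\}.$$
Call $l$ the level of a point. For each type $t$ and each $\xi$ of level $l\le r-k_t$, place an element of type $t$ and weight $w_{t,l}$ from $\xi$ to $z_t\xi$.

The two added line types connect $\mathcal X$. Since $r\ge2k_t$, every point is an end of a link. As $\lambda>1$, the matrix $\bar{\mathcal M}$ is then strictly diagonally dominant by rows, and hence invertible.

Finally, take $y_\xi=\xi$. At a point of level $l$, the entry $\big((\bar{\mathcal M}+\sigma\bar{\mathcal L})y\big)_\xi$ equals $\xi$ times the left side of (14). Thus $\sigma$ is a root. ∎

### 5.3 Instability of the closed-loop cluster

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $\kappa$ be any proper real rational function, and let $K_{pC},K_{iC}\ge0$.

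(a) If $K^*<\kappa(0)<\infty$, then for every sufficiently large even $N$ some cluster of $N$ MGs has an eigenvalue with positive real part. It uses two kinds of MG, one pinned MG, and at most three power lines per MG. For $d=2$, its communication graph is a ring.

(b) If $\kappa$ has a pole at the origin, some cluster of six MGs has such an eigenvalue. Its electrical and communication graphs are the same ring.

In both cases the loads can be prescribed arbitrarily. Together with Theorem 1, this shows that the supremum of $\kappa(0)$ over line-independent pairs is exactly $K^*$.

*Proof of (a).* Put $K_0=\kappa(0)$ and $\lambda=1+1/(dK_0)$. Then $1<\lambda<\Lambda$. Take the weighted network of Proposition 3.

*Communication graph.* Use $N/2$ pairs of MGs $(i',i'')$, with $i\in\mathbb Z_{N/2}$. Let $i'$ communicate with $i'',(i+1)'',\dots,(i+d-1)''$, and pin one MG. For large $N$, this graph is connected and $d$-regular.

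Divide the pairs into consecutive blocks, one for each link of the weighted network. Give a link of weight $w$ a block of $hw+O(1)$ pairs, where $h$ equals $N/2$ divided by the total link weight. In the block of a link from $\xi$ to $\xi'$:

- each MG $i'$ has $m=m'$ and is assigned to the class $\xi$;
- each MG $i''$ has $m=m''$ and is assigned to the class $\xi'$.

Let $P\in\{0,1\}^{N\times\mathcal X}$ record the classes, and let $\mathcal M=M(I+K_0H)$. If $i'$ is unpinned and all its neighbors lie in its block, then
$$(\mathcal MPy)_{i'}=m'\big(y_\xi+dK_0(y_\xi-y_{\xi'})\big)=dK_0\,m'(\lambda y_\xi-y_{\xi'}).$$
The symmetric formula holds for $i''$. The number of remaining rows, and the size of their entries, are bounded independently of $N$. Comparison with (15) gives
$$\frac{P^T\mathcal MP}{hdK_0}\to\bar{\mathcal M}\qquad(N\to\infty).$$
Apply Hurwitz's theorem and rescale $s$ by a positive factor. For all large even $N$, the polynomial
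$$\chi(s)=\det(P^T\mathcal MP+s\bar{\mathcal L})$$
is not identically zero and has a root with positive real part. Fix such an $N$, large enough that each class has at least as many MGs as there are line ends at its point.

*Electrical graph.* Realize each line of the weighted network by a power line with conductance equal to its weight, joining MGs of the two classes. Use different MGs for different line ends. The resulting Laplacian $\mathcal L_1$ satisfies $P^T\mathcal L_1P=\bar{\mathcal L}$.

Within each class, connect the MGs along a path of lines of conductance $\vartheta$. Denote the Laplacian of these paths by $\vartheta\mathcal L_0$, so that $\ker\mathcal L_0=\operatorname{range}P$. The graph with Laplacian $\mathcal L=\mathcal L_1+\vartheta\mathcal L_0$ is connected and has degrees at most three.

Complete $P$ to a real invertible matrix $U=[P\ \ P_\perp]$. Divide the second block row of $U^T(\mathcal M+s\mathcal L)U$ by $s\vartheta$. As $\vartheta\to\infty$, the determinant of the result converges, locally uniformly for $s\ne0$, to
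$$\chi(s)\det(P_\perp^T\mathcal L_0P_\perp).$$
The second factor is positive. By Hurwitz's theorem, for large $\vartheta$ the matrix $\mathcal M+s\mathcal L$ is singular at some $s$ with positive real part. Lemma 5(a) applies.

*Proof of (b).* On a ring of six MGs, give the odd MGs the value $m_-$ and the even MGs the value $m_+$. Pin MG 1. Give the lines $(1,2)$, $(3,4)$ and $(5,6)$ conductance 2, and the other lines conductance 1.

Let $\zeta=e^{2\pi j/3}$, and take $x_{2k-1}=\zeta^ky_1$ and $x_{2k}=\zeta^ky_2$. The equation $(ML_c+\sigma\mathcal L)x=0$ becomes
$$
\begin{bmatrix}2m_-+3\sigma&-m_-(1+\bar\zeta)-\sigma(2+\bar\zeta)\\-m_+(1+\zeta)-\sigma(2+\zeta)&2m_++3\sigma\end{bmatrix}\begin{bmatrix}y_1\\y_2\end{bmatrix}=0 .
$$
Its determinant is
$$6\sigma^2+\Big(\tfrac92(m_-+m_+)+j\tfrac{\sqrt3}2(m_--m_+)\Big)\sigma+3m_-m_+ .$$
Since $m_-\ne m_+$, the roots are not real. Choose a root and a corresponding $x\ne0$, which is not constant.

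The nonzero vector $x-x_1\mathbf 1$ lies in the same kernel and vanishes at the pinned MG. It therefore lies in the kernel of $MH+\sigma\mathcal L$. Lemma 5(b) applies. ∎

**Remark 2.** Both theorems remain valid for $RL$ lines with time constants $T_{ik}\le\bar T$. The design in Theorem 1 then also depends on $\bar T$. Each line weight acquires a factor $(1+T_{ik}s)^{-1}$.

- In (9), for $\theta\ge0$, this factor lowers the argument by at most $\bar T|s|$. So (9) still holds when $\bar T|s|\le\pi/2-\gamma_0$. The case $\theta<0$ is symmetric.
- In the high-frequency step, the factor has nonnegative real part.
- In Lemma 5, with the time constants held fixed, it tends to 1.

**Remark 3.** Theorem 2 concerns architecture (3), in which measured voltages are fed back through a common interface. It does not cover interfaces tuned to the exact value of each $m_i$, or MGs that relay internal copies of the leader's value. It also relies on line resistances having no positive lower bound.

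## 6 Consequences for Voltage Regulation

### 6.1 Range of the leader

Let $y_i$ be the steady-state change of $V_i$ caused by a unit change of $V_{ref}^{Sec}$. Exact tracking would mean $y=\mathbf 1$. Let $n_i$ be the communication distance from MG $i$ to the pinned MGs, and let $N_L$ be their number.

**Corollary 1.** Under Assumptions 1 and 2, let $(\kappa,\kappa_C)$ be line-independent with $\kappa(0)>0$, and put $\mu=\operatorname{arcosh}\Lambda$. In every cluster and for every integer $n\ge0$,
$$\sum_{i:\,n_i>n}y_i^2\le\tfrac14K^*N_L\,e^{-2\mu n}.$$
For $d=2$, no bound of this form holds with a larger exponent for all such pairs and clusters.

*Proof.* The argument uses exponential weights, as in [15]. By Theorem 2, $K_0=\kappa(0)\le K^*$. At steady state,
$$y+K_0L_cy=K_0G(\mathbf 1-y).$$
Let $\psi_i=e^{\mu\min(n_i,n)}$. Multiply row $i$ by $\psi_i^2y_i$ and sum. The right side is at most $K_0N_L/4$.

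On a link $\{i,k\}$,
$$(y_i-y_k)(\psi_i^2y_i-\psi_k^2y_k)\ge-(\cosh\mu-1)(\psi_i^2y_i^2+\psi_k^2y_k^2).$$
The left side is nonnegative if $\psi_i=\psi_k$, which holds whenever $n_i>n$. Since $dK_0(\cosh\mu-1)\le1$, the sum of the left sides of the steady-state equations is at least $e^{2\mu n}\sum_{n_i>n}y_i^2$. This proves the bound.

On a ring with one pinned MG, $y_i$ is proportional to $\cosh(\mu_0(N/2-n_i))$, where $\cosh\mu_0=1+1/(2K_0)$. The value at the pinned MG is at least $K_0/(1+3K_0)$. For $d=2$, Theorem 1 allows $\mu_0$ to be arbitrarily close to $\mu$. ∎

### 6.2 Numerical values

The tests in [1] use $R_t^V=0.1\,\Omega$, $L_t^V=1.8$ mH and $(k_1^V,k_2^V,k_3^V)=(-0.480,-0.108,30.673)$. A tolerance of $\pm20\%$ on $R_t^V$ preserves (2) and gives $\rho=0.228/0.188$. If instead the grid-forming converters are identical in per-unit terms, then $\rho$ is the ratio of their ratings. For $d=2$, (6) gives the following values.

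| Source of mismatch | $\rho$ | Interval containing $K^*$ | Gain reached with $p=2$ | Range $1/\mu$ in hops |
|---|---|---|---|---|
| $\pm20\%$ on $R_t^V$ | 1.213 | $(215.0,\ 215.5)$ | 107.4 | about 15 |
| Ratings 1:2 | 2 | $(16.7,\ 17.1)$ | 8.2 | about 4 |
| Ratings 1:4 | 4 | $(4.2,\ 4.6)$ | 2.0 | about 2 |

## 7 Conclusions

For the leader-based architecture of [1], with a common interface, bounded communication degree and mismatch $\rho>1$, the supremum of the line-independent DC gains of the voltage layer is the number $K^*$ in (5). The two secondary loops coincide under the unit-gain approximation, but they differ in the complete model. The current loop can keep its integrator. The voltage loop must have finite DC gain, which limits the range of the leader.

The boundary case $\kappa(0)=K^*$ is not decided here. The stabilizing interface may be slow, and no bound is given on the size of the clusters in Theorem 2(a). The limit for clusters whose electrical and communication graphs must coincide also remains open.

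## Appendix A: Proof of Proposition 1

Write $\varphi=\nu\tau+(1-\nu)\delta=\tau+(1-\nu)(\delta-\tau)$.

*Upper bound in (6).* Take $\nu=1/2$, that is, $p=4$, and put $y=\tanh\tau$. Then
$$
\begin{aligned}
\frac{1+\frac43\sinh^2\varphi}{\cosh^2\tau}
&=\tfrac13(1-y^2)+\tfrac23\sqrt{1-y^2}\,(\cosh\delta+y\sinh\delta)\\
&\le\tfrac13\big(1+2\cosh\delta-(1+\cosh\delta)y^2+2|y|\sinh\delta\big)\le\cosh\delta .
\end{aligned}
$$
The last step maximizes the quadratic in $|y|$.

*Lower bound in (6).* Take $\tau=\delta/2$, $A=\sinh\tau$ and $B=\tau\cosh\tau$. For $0\le\nu<1$, convexity gives $\sinh\varphi\ge A+(1-\nu)B$. Moreover,
$$(A+(1-\nu)B)^2-(1-\nu^2)(A^2+2AB)=(\nu A-(1-\nu)B)^2\ge0 .$$
Hence
$$\Lambda_\nu^2\ge\frac{1+A^2+2AB}{\cosh^2\tau}=1+\delta\tanh(\delta/2).$$
Both bounds in (6) equal $1+\delta^2/2+O(\delta^4)$ for small $\delta$. Thus $\Lambda-1\sim\delta^2/4=(\ln\rho)^2/16$.

*Large $\delta$.* One has $|\sinh\varphi|\le e^{(1-\nu)\delta}\cosh\tau$. The choice $\nu=1-1/(2\delta)$ gives
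$$\Lambda^2\le1+\frac{e\delta}{1-1/(4\delta)} .$$
Conversely, for $0<\tau<\delta$, one has $\sinh\varphi\ge e^{(1-\nu)(\delta-\tau)}\sinh\tau$. Using $1-\nu^2\le2(1-\nu)$ and $e^x\ge ex$ gives
$$\Lambda_\nu^2\ge e\,(\delta-\tau)\tanh^2\tau .$$
Taking $\tau=\sqrt\delta$ shows that $\Lambda^2/\delta\to e$. ∎
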